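# Instance-Optimal Sketched Adaptive Gradient Algorithms for Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient methods exploit gradients that are unevenly distributed over coordinates and time. Most analyses of their compressed versions lose this advantage: sending $k$ of $d$ coordinates costs a power of $d/k$ on every input. We determine the price of limited communication for each input. For online learning on a box with $B$ bits per iteration, and for every pattern of gradient magnitudes, we identify the minimax regret with the value of an explicit scheduling problem. The lower bound holds for all protocols, and for one worker it is tight up to an absolute constant. We then give a sketching algorithm, MS-AdaGrad, that attains this value up to polylogarithmic factors without knowing the pattern, for any number of workers with arbitrarily different data. In terms of the vector $s$ of coordinate-wise gradient norms, the AdaGrad bound $\|s\|_1$ becomes $\|s\|_1+\|s\|_{2/3}/\sqrt B$. This tells us exactly when polylogarithmic communication is enough. We also derive stochastic convex and nonconvex rates with linear speedup.

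## I. Introduction

Consider $n$ workers that train a common model through a server. At iteration $t$ the model is $x_t\in\mathcal X=[-D,D]^d$, and worker $i$ observes a gradient $g_t^{(i)}$. Performance is measured on the aggregated gradient:

$$\mathrm{Reg}=\max_{x\in\mathcal X}\sum_{t=1}^T\langle g_t,x_t-x\rangle,\qquad g_t=\frac1n\sum_{i=1}^n g_t^{(i)}. \tag{1}$$

With unlimited communication, AdaGrad [2], [3] guarantees

$$\mathrm{Reg}\le 2\sqrt2\,D\|s\|_1,\qquad s_j=\Big(\sum_t g_{t,j}^2\Big)^{1/2}. \tag{2}$$

Random signs show that (2) is optimal, up to a constant, for every pattern of magnitudes $|g_{t,j}|$. This instance optimality is a main theoretical reason to use coordinate-wise learning rates.

Xian, Huang and Huang [1] combined such learning rates with sketching [4], aiming at $O(\log d)$ communication per iteration on non-identical data. Their rate contains the term $(d/k)^2/T$. The best general regret bound under compression [5] pays a factor $\sqrt{d/k}$. In neither result does the price of compression fall on the uneven gradients for which adaptive methods were designed.

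*How much of the adaptive guarantee (2) survives on a given input when only $B$ bits can be sent per iteration? Can one algorithm retain that much on every input, although no node ever sees the aggregated gradient?*

The answer is expressed by a scheduling problem. A **$k$-schedule** is a sequence of sets $F_1,\dots,F_T\subseteq[d]$ with $|F_t|\le k$. It cuts the time axis of coordinate $j$ after each $t$ with $j\in F_t$. This partitions $[T]$ into a family $\mathcal P_j$ of intervals, called **blocks**. For a magnitude pattern $a\in\mathbb R_{\ge0}^{T\times d}$, write $a_j(P)=\sum_{t\in P}a_{t,j}$ and define

$$\Psi_k(a)=\min_{k\text{-schedules}}\ \sum_{j=1}^d\Big(\sum_{P\in\mathcal P_j}a_j(P)^2\Big)^{1/2}. \tag{3}$$

For $k\ge d$ and $a=|g|$, this is the quantity $\|s\|_1$ of (2). This paper makes three contributions.

1. **The minimax regret of every pattern.** Every $B$-bit protocol has expected regret $\Omega(D\Psi_B(a))$ against an adaptive adversary restricted to $|g_{t,j}|\le a_{t,j}$. For one worker and known $a$, regret $2D\Psi_B(a)$ is attainable (Theorem 2).
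2. **One algorithm for all patterns.** For every $B$ above a polylogarithmic threshold, MS-AdaGrad uses at most $B$ bits per worker in each iteration, counting both directions. Its regret is $\tilde O(D\Psi_B(|g|))$ with high probability (Theorems 1 and 3). The sizes of the local gradients enter only through logarithms.
3. **Explicit rates.** We obtain the tight bound $\tilde\Theta(D(\|s\|_1+\|s\|_{2/3}/\sqrt B))$, as well as stochastic rates with linear speedup and no similarity assumption on the data (Corollaries 1–3).

Here $\|v\|_p=(\sum_j|v_j|^p)^{1/p}$, also for $p<1$.

**Table I. The price of compression in related algorithms**

| Name | Price is governed by | Adaptive | Matching lower bound |
|---|---|---|---|
| SketchedAMSGrad [1] | $(d/k)^2$ | yes | none |
| SAFL [9] | intrinsic dimension of the Hessian | yes | none |
| D-FTFCL [5] | $\sqrt{d/k}$ | no | worst-case input, one compressor |
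| MS-AdaGrad (this paper) | $\Psi_B$ of the actual gradients | yes | every pattern, every protocol |

## II. Related Works

### A. Compressed Adaptive Gradient Methods

1-bit Adam [6] freezes the second moment after a warm-up phase. The methods in [1], [7], [8] keep updating it and are analyzed through a worst-case contraction factor. SAFL [9] obtains logarithmic dependence on $d$ for smooth losses whose Hessians have small intrinsic dimension. For SGD-type methods on smooth stochastic problems, compression is known to affect only lower-order terms [10], [11].

We take two ideas from [1]. Coordinates should be selected after preconditioning, and the second moment should change only on coordinates that are synchronized. In [1], the server applies the preconditioner to the counters of a finished sketch. In general this differs from sketching the preconditioned vector, because coordinates with different weights share a counter. Our weights are public, and the workers apply them before sketching.

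### B. Regret under Communication Constraints

The closest result is that of Yang, Li and Zhang [5]. For compressors with contraction parameter $k/d$, they prove regret of order $\sqrt{dT/k}$ times the Euclidean diameter and gradient bound. Their lower bound uses a particular compressor that drops messages at random. Like them, we spread long messages over several iterations.

Worst-case lower bounds for restricted classes of gradient encoders appear in [12], [13]. Our lower bound allows arbitrary memory and interaction and holds pattern by pattern. Its sign rule adapts the one-dimensional adversary for switching-constrained learning in [14].

### C. Sketching and Sampling

A Count Sketch [15] of $w$ has several independent rows. Each row adds every $w_j$, with a random sign, to a random counter. The estimate of $w_j$ is the median over the rows of its sign-corrected counter. Sketches are linear, so the server can average them.

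We combine Count Sketch with the random rescaling of precision sampling [16] and the second exchange of exact values from [4]. Sketches over time windows appear in FetchSGD [17]. Non-uniform coordinate sampling for non-smooth problems is studied in [18], where the benchmark is the best stationary distribution. Optimizing such a distribution on a box already produces the exponent $2/3$. Our benchmark is the best time-varying schedule, and we prove that no protocol beats it by more than a constant factor.

## III. Multi-Scale Sketched AdaGrad

After padding with zero gradients, let $T$ be a power of two. The **scales** are $\mathcal M=\{1,2,4,\dots,T\}$. For $m\in\mathcal M$, let $\mathcal I_m$ be the partition of $[T]$ into consecutive **windows** of length $m$. We write $g(I)=\sum_{t\in I}g_t$.

The inputs are an integer $1\le k\le d$, a bound $G$ on the entries of the local gradients, a precision $0<\varepsilon\le G$, and a failure probability $0<\delta<1$. The letters $C,C_0,C_1,\dots$ denote sufficiently large absolute constants. Set

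$$\Lambda=\log_2\frac{4ndTG}{\varepsilon\delta},\qquad \rho=\frac{\varepsilon}{dT^2},\qquad \eta=2^{-4\Lambda},\qquad K_m=4km+\lceil C_1\Lambda\rceil .$$

The notation $\tilde O$ hides powers of $\Lambda$. Each worker rounds its gradient to the nearest point $\hat g_t^{(i)}$ of $\rho\mathbb Z^d$, and $\hat g_t$ denotes the average of these points.

### A. Weighted Sampling from a Sketch

Suppose worker $i$ holds $z^{(i)}\in\rho\mathbb Z^d$ with $\|z^{(i)}\|_\infty\le2GT$, and let $z$ be the average. Given public weights $h_j\ge\rho^2$, draw shared independent uniform variables $u_j\in(0,1]$ and put

$$A=\{j:z_j^2\ge u_jh_j\},\qquad q_j=\min\{1,z_j^2/h_j\},\qquad \mu=\sum_jq_j. \tag{4}$$

The set $A$ contains each $j$ independently with probability $q_j$. Algorithm 1 recovers it when $\mu$ is small.

> **Algorithm 1: Sample$(z,h,K)$**
>
> Set $M=\lceil C_2K\Lambda\rceil$. Draw fresh variables $u_j$ and fresh hash functions.
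>
> 1. Worker $i$ computes a Count Sketch of $(z_j^{(i)}/\sqrt{u_jh_j})_j$ with $260M$ columns and $\lceil C_3\Lambda\rceil$ rows. It rounds the counters to multiples of $1/4$, clips them to $\pm2^{C_4\Lambda}$, and sends them.
> 2. The server averages the sketches. It broadcasts the indices whose estimates have magnitude at least $1/2$, keeping at most $16M$.
> 3. The workers send their exact values $z_j^{(i)}$ on these indices.
> 4. The server broadcasts those indices with $z_j^2\ge u_jh_j$, keeping at most $16K$. This is the output.

**Lemma 1.** *Let $K\ge C_1\Lambda$. Algorithm 1 uses $O(K\Lambda^3)$ bits per worker. If $\mu\le8K$, then with probability at least $1-4\eta$ all of the following hold: the output equals $A$; $|A|<K$ if $\mu\le K/2$; and $|A|\ge K$ if $\mu\ge2K$.*

*Proof.* There are $O(K\Lambda^2)$ counters. Each counter, index and exact value takes $O(\Lambda)$ bits, which gives the cost. By Chernoff bounds, the two claims on $|A|$ and the bound $|A|\le16K$ each fail with probability at most $\eta$. It remains to show that step 2 keeps all of $A$, except with probability $\eta$.

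Let $w_j=z_j/\sqrt{u_jh_j}$. Then

$$\mathbb E\min\{1,w_j^2\}=q_j\big(1+\ln(1/q_j)\big)\le q_j(1+\ln d)+1/d .$$

A Chernoff bound gives $\sum_j\min\{1,w_j^2\}\le M$, except with probability $\eta/3$. Also, except with probability $\eta/3$, all $u_j\ge\eta/(3d)$, and then no counter is clipped. Condition on such $u$.

In one row, coordinate $j$ collides with another coordinate of magnitude at least $1$ with probability at most $1/260$. The remaining coordinates add noise of mean zero and variance at most $1/260$. By Chebyshev's inequality, the row errs by more than $1/8$ with probability at most $65/260=1/4$.

Rounding adds at most $1/8$. Hence all $d$ medians are within $1/4$ of the true values, except with probability $\eta/3$. In that case every $j\in A$ passes the test in step 2, since $|w_j|\ge1$. Every index that passes has $|w_j|\ge1/4$, so there are at most $16M$ of them. ∎

### B. Selection on One Time Scale

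Each scale keeps its own public score vector $r$. The motivation is as follows. If coordinate $j$ has contributed $r_j$ to a bound of the form (2), a further value $z_j$ raises this to $(r_j^2+z_j^2)^{1/2}$. The increase is of order $\tau$ when $z_j^2$ is of order $\tau(\tau+r_j)$. We therefore sample with these weights and tune $\tau$ to the budget.

Let $\mathcal T=\{\rho,2\rho,4\rho,\dots,\tau_{\max}\}$, where $\tau_{\max}$ is the first such value that is at least $2dGT$.

> **Algorithm 2: Selection at scale $m$**
>
> Set $r=0$ and $K=K_m$. For each $I\in\mathcal I_m$ in order, with $z=\hat g(I)$ and $h_j(\tau)=\tau(\tau+r_j)$:
>
> 1. Run Sample$(z,h(\tau),K)$ in parallel for all $\tau\in\mathcal T$.
> 2. Let $\tau_I$ be the largest $\tau$ whose output has at least $K$ elements. If there is none, let $\tau_I=\rho$.
> 3. With fresh randomness, let $S_I=$ Sample$(z,h(\tau_I),K)$.
> 4. Add $\tau_I$ to $r_j$ for every $j\in S_I$.

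### C. MS-AdaGrad

The full algorithm runs all scales side by side. Short windows detect sudden bursts, and long windows detect slow drifts. A selected coordinate has its entire accumulated error transmitted.

> **Algorithm 3: MS-AdaGrad**
>
> Set $x_1=0$ and $v=0$ on all nodes, and $e^{(i)}=0$ on worker $i$.
>
> For each scale $m$ and window $I=(b-m,b]$, spread the messages that compute $S_I$ evenly over the iterations $(b,b+m]$. Divide $S_I$ evenly among the iterations $(b+m,b+2m]$. Let $F_t$ be the union of the parts assigned to iteration $t$.
>
> For $t=1,\dots,T$:
>
> 1. Worker $i$ adds $\hat g_t^{(i)}$ to $e^{(i)}$. For $j\in F_t$, it sends $e_j^{(i)}$ and resets it to $0$.
> 2. The server broadcasts the averages $e_j$ for $j\in F_t$.
> 3. For $j\in F_t$, all nodes add $e_j^2$ to $v_j$ and set $x_{t+1,j}=\mathrm{clip}_{[-D,D]}(x_{t,j}-\sqrt2De_j/\sqrt{v_j})$, with $0/0=0$. The other coordinates are unchanged.

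A window needs $|\mathcal T|+1\le3\Lambda$ calls to Algorithm 1, arranged in a constant number of exchanges. Scale $m$ therefore costs $O((k+\Lambda/m)\Lambda^4)$ bits per iteration. Moreover $|F_t|=O(k\Lambda)$, and each transmitted value takes $O(\Lambda)$ bits. Summing over the scales, each worker sends and receives at most $C_0k\Lambda^5$ bits in every iteration.

## IV. Convergence Analysis

We work under the following assumptions.

**Assumption 1 (Protocol).** In a $B$-bit protocol, each worker exchanges at most $B$ bits with the server per iteration, after observing its gradient. Messages are self-delimiting, and silence carries no information. The nodes share random bits and have unlimited memory. The server knows $x_t$ at the start of iteration $t$.

**Assumption 2 (Adaptive Gradients).** The gradients of iteration $t$ may depend on $x_t$ and on the whole past, but not on random bits that have yet to be drawn.

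**Assumption 3 (Bounded Gradient).** $\|g_t^{(i)}\|_\infty\le G$ for all $i$ and $t$.

Our sharpest upper bound uses signed window sums, so that it benefits from cancellation of noise. Let $\gamma_0(g)=\|s\|_1$. For $m\in\mathcal M$, define

$$\gamma_m(g)=\min_{|J_I|\le km}\ \sum_j\Big(\sum_{I\in\mathcal I_m:\,j\notin J_I}g_j(I)^2\Big)^{1/2},\qquad \Gamma_k(g)=\gamma_0(g)+\sum_{m\in\mathcal M}\gamma_m(g). \tag{5}$$

The minimum is over one set $J_I\subseteq[d]$ for each window. Thus $\gamma_m$ is the AdaGrad quantity of the window sums after the best $km$ entries of each are deleted in hindsight. By the triangle inequality, for any sequence $\zeta$,

$$\gamma_m(g+\zeta)-\gamma_m(g)\le\sum_j\Big(\sum_{I\in\mathcal I_m}\zeta_j(I)^2\Big)^{1/2}\le\sum_t\|\zeta_t\|_1. \tag{6}$$

The same holds for $\gamma_0$ with the windows $\mathcal I_1$.

### A. Regret of MS-AdaGrad

**Theorem 1.** *Under Assumptions 1–3, Algorithm 3 uses at most $C_0k\Lambda^5$ bits per worker and iteration. With probability at least $1-\delta$, the realized gradients satisfy*

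$$\mathrm{Reg}\le C\sqrt\Lambda\,D\,\big(\Gamma_k(g)+\varepsilon\big).$$

The proof uses two lemmas. The first shows that Algorithm 2 competes with the best deletions in hindsight. For the analysis, selections unfinished at time $T$ are completed afterwards.

**Lemma 2.** *With probability at least $1-\delta$, for all $m\in\mathcal M$,*

$$\sum_j\Big(\sum_{I\in\mathcal I_m:\,j\notin S_I}\hat g_j(I)^2\Big)^{1/2}\le C\sqrt\Lambda\,\gamma_m(\hat g)+2dT\rho .$$

*Proof.* At scale $m$, write $K=K_m$ and $z_I=\hat g(I)$. Let $r_I$ be the score vector before $I$ is processed, and let $\bar r$ be the final one. Let $A_I$ and $q_{I,j}$ be the quantities (4) for the call in step 3. Put $\omega_{I,j}=\tau_I/(\tau_I+r_{I,j})$.

*Step 1: the good event.* Fix $j$. The variable $X_I=\mathbf 1\{j\in A_I\}\omega_{I,j}$ lies in $[0,1]$. Its mean, given everything before that call, is $q_{I,j}\omega_{I,j}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the partial products of $\exp(q_{I,j}\omega_{I,j}/2-X_I)$ form a supermartingale. By Markov's inequality, except with probability $\eta$,

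$$\sum_Iq_{I,j}\omega_{I,j}\le2\sum_{I:\,j\in A_I}\omega_{I,j}+2\ln(1/\eta). \tag{7}$$

Over all scales there are at most $6T\Lambda$ calls and at most $d\Lambda$ pairs $(m,j)$. So, with probability at least $1-25dT\Lambda\eta\ge1-\delta$, all inequalities (7) hold and the conclusions of Lemma 1 hold in every call with $\mu\le8K$. The rest of the proof is deterministic on this event.

Let $\mu(\tau)$ be the value of $\mu$ for the weights $h(\tau)$. We have $\mu(\tau_{\max})\le1$ and $\mu(\tau/2)\le4\mu(\tau)$. If $\mu(\tau)\le8K$ and the output at $\tau$ has fewer than $K$ elements, then $\mu(\tau)<2K$, so $\mu(\tau/2)<8K$. Downward induction gives $\mu(\tau_I)\le8K$, and therefore $S_I=A_I$. If $\tau_I>\rho$, the output in step 1 had at least $K$ elements, so $\mu(\tau_I)>K/2$.

The first selection of $j$ has $\omega_{I,j}=1$. Each later one has $\omega_{I,j}\le\ln((r_{I,j}+\tau_I)/r_{I,j})$. These terms sum to at most $1+\ln(T\tau_{\max}/\rho)$. Thus (7) gives

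$$\sum_Iq_{I,j}\omega_{I,j}\le C\Lambda. \tag{8}$$

*Step 2: bounding the thresholds.* Let the sets $J_I$ attain $\gamma_m(\hat g)$, and put $V_j=\sum_{I:\,j\notin J_I}z_{I,j}^2$. The definition of $q_{I,j}$ implies $\tau_Iq_{I,j}\le|z_{I,j}|\sqrt{q_{I,j}\omega_{I,j}}$. If $\tau_I>\rho$, then $\sum_{j\notin J_I}q_{I,j}\ge K/2-km\ge K/4$. By Cauchy–Schwarz and (8),

$$\frac K4\sum_{I:\,\tau_I>\rho}\tau_I\le\sum_j\sum_{I:\,j\notin J_I}\tau_Iq_{I,j}\le\sqrt{C\Lambda}\sum_j\sqrt{V_j}=\sqrt{C\Lambda}\,\gamma_m(\hat g). \tag{9}$$

*Step 3: bounding the missed entries.* Put $\theta_j=\sum_{I:\,j\in J_I}\tau_I$. If $j\in J_I\setminus S_I$, then $z_{I,j}^2<\tau_I(\tau_I+r_{I,j})\le\tau_I(\theta_j+\bar r_j)$. Consequently,

$$\sum_{I:\,j\notin S_I}z_{I,j}^2\le V_j+(\theta_j+\bar r_j)^2 .$$

Take square roots and sum over $j$. The result is at most $\gamma_m(\hat g)+\sum_j(\theta_j+\bar r_j)$, and

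$$\sum_j(\theta_j+\bar r_j)=\sum_I\tau_I(|J_I|+|S_I|)\le17K\sum_{I:\,\tau_I>\rho}\tau_I+2dT\rho .$$

Now apply (9). ∎

The second lemma shows that a long block must consist of unselected windows.

**Lemma 3.** *Let $\mathcal P_j$ be the blocks of the schedule $(F_t)$ of Algorithm 3. For every $j$,*

$$\Big(\sum_{P\in\mathcal P_j}\hat g_j(P)^2\Big)^{1/2}\le\Big(3\sum_t\hat g_{t,j}^2\Big)^{1/2}+2\sum_{m\in\mathcal M}\Big(\sum_{I\in\mathcal I_m:\,j\notin S_I}\hat g_j(I)^2\Big)^{1/2}.$$

*Proof.* Let $P=(p,p']$ be a block. Call a window $I=(b-m,b]$ *early* if $I\subseteq P$ and $b+2m<p'$. An early window has $j\notin S_I$, since otherwise the schedule would cut $P$ before its end. The maximal early windows are disjoint and cover $P\cap(p,p'-3]$.

At most four maximal early windows have a given length $m$. To see this, take one, and let $b'\le b+m$ be the right end of its parent window of length $2m$. The parent is not early, so one of two cases holds:

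- The parent contains both $p$ and $p+1$. This accounts for at most one window.
- We have $b'+4m\ge p'$. Then $p'-5m\le b<p'-2m$, which accounts for at most three windows.

So $P$ is a disjoint union of at most three single iterations and at most four unselected windows per scale. Apply Cauchy–Schwarz within each of these groups, and then the triangle inequality in $\ell_2(\mathcal P_j)$. ∎

*Proof of Theorem 1.* Coordinate $j$ of the model is constant on each block of $\mathcal P_j$. It follows projected gradient descent on the block sums $\hat g_j(P)$, with non-increasing steps $\alpha_P=\sqrt2D/\sqrt{v_j}$. Let $Q_j=\sum_P\hat g_j(P)^2$. The standard AdaGrad estimate [2], [3] bounds its regret by

$$\frac{(2D)^2}{2\alpha_{\rm last}}+\frac12\sum_P\alpha_P\hat g_j(P)^2\le2\sqrt2D\sqrt{Q_j}.$$

Sum over $j$ and apply Lemmas 3 and 2. Since $|\mathcal M|dT\rho\le\varepsilon$, the regret on $\hat g$ is at most $C\sqrt\Lambda D(\Gamma_k(\hat g)+\varepsilon)$. Finally, $\sum_t\|\hat g_t-g_t\|_1\le\varepsilon/(2T)$. So rounding changes the regret by at most $D\varepsilon$, and by (6) it changes $\Gamma_k$ by at most $\varepsilon$. ∎

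### B. The Minimax Regret of Every Pattern

**Theorem 2.** *Let $a\in\mathbb R_{\ge0}^{T\times d}$, let $B\ge1$ be an integer, and let $G\ge n\max_{t,j}a_{t,j}$. Consider adversaries that satisfy Assumptions 2–3 and $|g_{t,j}|\le a_{t,j}$.*

*(i) For every $n$, every $B$-bit protocol, even one that knows $a$, has $\mathbb E\,\mathrm{Reg}\ge D\Psi_B(a)/15000$ against some such adversary.*

*(ii) For $n=1$, some $B$-bit protocol that knows $a$ has $\mathbb E\,\mathrm{Reg}\le2D\Psi_B(a)$ against all such adversaries.*

We first record two properties of $\Psi$.

**Lemma 4.** *(a) If $|g_{t,j}|\le a_{t,j}$ for all $t,j$, then $\Gamma_k(g)\le(\log_2T+2)\Psi_k(a)$.*

*(b) For every integer $\lambda\ge1$, $\Psi_k(a)\le\sqrt{2\lambda}\,\Psi_{\lambda k}(a)$.*

*Proof.* (a) Take an optimal $k$-schedule and put $J_I=\bigcup_{t\in I}F_t$. If $j\notin J_I$, then $I$ lies in one block of $\mathcal P_j$. Disjoint windows inside a block $P$ satisfy $\sum_Ig_j(I)^2\le a_j(P)^2$. Hence $\gamma_m(g)\le\Psi_k(a)$. The same argument with single iterations bounds $\gamma_0(g)$.

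(b) Take an optimal $\lambda k$-schedule. Split each $F_t$ into at most $k$ groups of size at most $\lambda$. Split the cuts of each coordinate, in time order, into runs of $\lambda$ cuts, the last run possibly shorter. Regard each cut as an edge between its group and its run.

This bipartite graph has maximum degree at most $\lambda$. By König's theorem it has a proper edge coloring with $\lambda$ colors. One color class is a $k$-schedule that keeps a cut from every full run. Each new block is then a union of fewer than $2\lambda$ old blocks, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 2(ii).* Follow an optimal $B$-schedule, and put $Q_j=\sum_Pa_j(P)^2$. At the end of a block $P$, the worker randomly rounds $g_j(P)$ to $\pm a_j(P)$ without bias and sends the sign. For an uncut last block, the rounding is used only in the analysis.

Run projected gradient descent from $0$ with step $D/\sqrt{Q_j}$. Its regret on the rounded values is at most $D\sqrt{Q_j}$. The rounding errors are martingale differences of total variance at most $Q_j$, and the iterate used on $P$ is fixed before the rounding. So the errors add at most $D\sqrt{Q_j}$ to the expected regret. Sum over $j$. ∎

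*Proof of Theorem 2(i).* By scaling, take $D=1$. We first build a greedy schedule that assigns a price to each iteration. We then hide a random sign in each of its blocks, and use the prices to bound what the protocol can learn.

*Step 1: blocks and prices.* Let $K=96B$, and start with scores $r_j=0$. At time $t$, let $e_{t,j}$ be the mass of $a$ on coordinate $j$ since its last cut, including $a_{t,j}$. Define the priority $\pi_{t,j}\ge0$ by

$$\pi_{t,j}(\pi_{t,j}+r_j)=e_{t,j}^2 .$$

Cut the $\min\{K,d\}$ coordinates of largest priority, and add their priorities to their scores. The price $\tau_t$ is the largest priority of an uncut coordinate, or $0$ if there is none. After time $T$, close every open block and add its priority to the score in the same way.

Discard the blocks of zero mass, and the coordinates left with no block. Blocks of different coordinates count as different objects, and $j$ always denotes the coordinate of the block at hand. Let $\pi_P$ be the last priority of block $P$. Put $R_j=\sum_{P\in\mathcal P_j}\pi_P$ and $Z=\sum_jR_j$.

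The number $a_j(P)^2$ is $\pi_P$ times the score just after $P$ is closed. Summing these products gives $(R_j^2+\sum_P\pi_P^2)/2$. Hence

$$a_j(P)^2\le\pi_PR_j,\qquad \tfrac12R_j^2\le\sum_{P\in\mathcal P_j}a_j(P)^2\le R_j^2 . \tag{10}$$

From (10) and the greedy choice,

$$\Psi_K(a)\le Z,\qquad K\sum_t\tau_t\le Z. \tag{11}$$

The *tail* $P'$ of $P$ runs from the first $t\in P$ with $e_{t,j}\ge a_j(P)/2$ to the end of $P$. Let $P^\circ$ be $P'$ without its last iteration. For $t\in P^\circ$, coordinate $j$ is uncut and $e_{t,j}^2\ge a_j(P)^2/4$, so $\pi_{t,j}\ge\pi_P/4$. Therefore

$$a_j(P')\ge a_j(P)/2,\qquad \pi_P\le4\tau_t\ \text{ for all }t\in P^\circ. \tag{12}$$

*Step 2: the adversary.* Give each block an independent uniform sign $\xi_P$. Let $W_P$ be the sum of the gradients on coordinate $j$ before $P$. For $t\in P'$, define

$$\chi_{t,j}=\mathbf 1\Big\{\xi_P\Big(x_{t,j}+\frac{W_P}{2R_j}\Big)\ge0\Big\},\qquad g_{t,j}=\xi_P\,a_{t,j}\,\chi_{t,j}\,\mathbf 1\{|W_P|<R_j\}.$$

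All other entries are zero. Worker 1 receives $ng_t$, and the other workers receive $0$. Put $\phi_P=\sum_{t\in P'}a_{t,j}\chi_{t,j}$.

Fix $j$ and let $W=\sum_tg_{t,j}$. A block changes the running sum by at most $a_j(P)\le R_j$. The sum stays fixed once it has magnitude at least $R_j$ at the start of a block. So $|W|\le2R_j$. The definition of $\chi$ gives

$$\sum_tg_{t,j}x_{t,j}\ge-\sum_P\frac{g_j(P)W_P}{2R_j}=\frac{\sum_Pg_j(P)^2-W^2}{4R_j}.$$

The regret on coordinate $j$ is the left side plus $|W|$. It is therefore at least $|W|/2+\sum_Pg_j(P)^2/(4R_j)$.

If $|W|<R_j$, then the sum was never frozen, and $|g_j(P)|=\phi_P$ for every $P$. If $|W|\ge R_j$, then $|W|/2\ge\sum_P\phi_P^2/(4R_j)$ by (10). Summing over the coordinates, we always have

$$\mathrm{Reg}\ge\sum_j\sum_{P\in\mathcal P_j}\frac{\phi_P^2}{4R_j}. \tag{13}$$

*Step 3: few signs are learned in time.* Fix all random bits of the protocol. Let $\Pi_t$ be the messages of worker 1 in iteration $t$. Then $x_t$ is a function of $\Pi_{<t}$. Given $\Pi_{<t}$, the variable $\Pi_t$ takes at most $2^B$ values.

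Order all blocks by the starting times of their tails, breaking ties arbitrarily. Let $\xi_{\prec P}$ be the signs that precede $P$. With mutual information $\mathsf I$ in nats, define

$$\iota_P=\mathsf I(\xi_P;\Pi_{<\max P}\mid\xi_{\prec P}).$$

Call $P$ *learned* if $\iota_P>1/8$. The transcript $\Pi_{<t}$ is determined by the signs whose tails start before $t$. In particular, a learned block has $P^\circ\ne\emptyset$.

Consider an interval $U=[t_1,t_2]$ of iterations. Let $\xi^-$ be the signs whose tails start before $t_1$, and let $\xi^+$ be the others. If $\emptyset\ne P^\circ\subseteq U$, then $\xi_P$ belongs to $\xi^+$, and $\Pi_{<\max P}$ is part of $\Pi_{\le t_2}$. The chain rule gives

$$\sum_{P:\ \emptyset\ne P^\circ\subseteq U}\iota_P\le\mathsf I(\xi^+;\Pi_{\le t_2}\mid\xi^-)\le B|U|\ln2 .$$

The last step holds because $\xi^-$ determines $\Pi_{<t_1}$. Hence at most $6B|U|$ learned blocks have $P^\circ\subseteq U$.

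Now take any family of learned blocks. The union of their sets $P^\circ$ splits into maximal intervals, and each $P^\circ$ lies in one of them. So the size of the family is at most $6B$ times the size of the union. By Hall's theorem, each learned block can be assigned an iteration $t\in P^\circ$ so that no iteration is used more than $6B$ times. By (10)–(12),

$$\sum_{P\text{ learned}}\frac{a_j(P)^2}{R_j}\le\sum_{P\text{ learned}}\pi_P\le24B\sum_t\tau_t\le\frac Z4 .$$

By (10), the same sum over all blocks is at least $Z/2$. So the unlearned blocks contribute at least $Z/4$.

*Step 4: unlearned blocks cause regret.* Let $P$ be unlearned, and let $Y=(\xi_{\prec P},\Pi_{<\max P})$. The signs are independent, so $\mathsf I(\xi_P;Y)=\iota_P\le1/8$. By Pinsker's inequality, the law of $(\xi_P,Y)$ is within total variation $1/4$ of the product of its marginals.

For $t\in P'$, both $x_{t,j}$ and $W_P$ are functions of $Y$. Under the product law, $\chi_{t,j}=1$ would have probability at least $1/2$. So $\mathbb E\chi_{t,j}\ge1/4$, and (12) gives $\mathbb E\phi_P\ge a_j(P)/8$. By (13), Jensen's inequality, (11) and Lemma 4(b),

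$$\mathbb E\,\mathrm{Reg}\ge\frac1{256}\cdot\frac Z4\ge\frac{\Psi_{96B}(a)}{1024}\ge\frac{\Psi_B(a)}{1024\sqrt{192}}\ge\frac{\Psi_B(a)}{15000}.$$

The adversary's rule does not depend on the random bits that we fixed, so we may average over them. ∎

**Remark 1.** The proof limits only the bits sent by one worker. It allows an unlimited downlink and any encoding, including quantization, random projections and error feedback. For one worker and a known pattern, none of these improves on scheduled one-bit coordinate updates by more than a constant factor.

### C. Instance Optimality

**Theorem 3.** *Let $B\ge C_0\Lambda^5$ and $k=\min\{d,\lfloor B/(C_0\Lambda^5)\rfloor\}$. Under Assumptions 1–3, MS-AdaGrad is a $B$-bit protocol, and with probability at least $1-\delta$,*

$$\mathrm{Reg}\le C\Lambda^4D\big(\Psi_B(|g|)+\varepsilon\big).$$

*Proof.* Theorem 1 and Lemma 4(a) give the bound $C\Lambda^{3/2}D(\Psi_k(|g|)+\varepsilon)$. If $k=d$, then $\Psi_k=\Psi_B$. Otherwise apply Lemma 4(b) with $\lambda=\lceil B/k\rceil=O(\Lambda^5)$, and use $\Psi_{\lambda k}\le\Psi_B$. ∎

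The function $\Psi_B$ is monotone in the pattern. So, simultaneously for every $a$, MS-AdaGrad is within $O(\Lambda^4)$ of the lower bound of Theorem 2, up to the precision term. That bound applies to protocols that have the same bandwidth and know $a$ in advance.

**Corollary 1.** *For every $m\in\mathcal M$, $\gamma_m(g)\le\|s\|_{2/3}/\sqrt k$. Hence, in the setting of Theorem 3,*

$$\mathrm{Reg}=\tilde O\Big(D\Big(\|s\|_1+\frac{\|s\|_{2/3}}{\sqrt B}+\varepsilon\Big)\Big).$$

*Conversely, let $s\in\mathbb R^d_{\ge0}$ and $BT\ge d$. Every $B$-bit protocol has expected regret $\Omega(D(\|s\|_1+\|s\|_{2/3}/\sqrt B))$ against some adversary with $|g_{t,j}|\le s_j/\sqrt T$.*

*Proof.* Sort the coordinates so that $s_1\ge s_2\ge\cdots$. For $j>N$ we have $s_j^{2/3}\le\|s\|_{2/3}^{2/3}/N$. Writing $s_j=s_j^{1/3}s_j^{2/3}$ gives $\sum_{j>N}s_j\le\|s\|_{2/3}/\sqrt N$. In (5), delete the first $km$ coordinates in every window. Cauchy–Schwarz then gives

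$$\gamma_m(g)\le\sqrt m\sum_{j>km}s_j\le\|s\|_{2/3}/\sqrt k .$$

Theorem 1 gives the upper bound. When $k=d$, all $\gamma_m$ with $m\ge1$ vanish.

For the converse, let $a_{t,j}=s_j/\sqrt T$. Clearly $\Psi_B(a)\ge\|s\|_1$. If a $B$-schedule gives coordinate $j$ exactly $N_j$ blocks, then $\sum_jN_j\le BT+d\le2BT$. By Cauchy–Schwarz and Hölder's inequality, its cost is at least

$$\sqrt T\sum_j\frac{s_j}{\sqrt{N_j}}\ge\frac{\sqrt T\,\|s\|_{2/3}}{(\sum_jN_j)^{1/2}}\ge\frac{\|s\|_{2/3}}{\sqrt{2B}}.$$

Apply Theorem 2(i). ∎

### D. Stochastic Optimization on Non-Identical Data

Let $f=\frac1n\sum_if_i$, with no relation assumed between the $f_i$.

**Assumption 4 (Stochastic Gradients).** Given the past, the $g_t^{(i)}$ are independent across workers. Each has mean $\nabla f_i$ at the query point, and its $j$-th coordinate has variance at most $\sigma_j^2$.

Let $\nabla_t$ be the gradient of $f$ at the query point, and let $\zeta_t=g_t-\nabla_t$. Martingale differences are orthogonal, so the middle term of (6) has expectation at most $\|\sigma\|_1\sqrt{T/n}$ at every scale. Take $\delta=\varepsilon/(2dTG)$, so that the failure event adds at most $D\varepsilon$ to the expected regret. With $\kappa=C\Lambda^{3/2}$, Theorem 1 gives

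$$\mathbb E\,\mathrm{Reg}\le\kappa D\Big(\mathbb E\max_{m\in\mathcal M\cup\{0\}}\gamma_m(\nabla)+\|\sigma\|_1\sqrt{T/n}+\varepsilon\Big). \tag{14}$$

The first consequence uses the coordinate-wise smoothness under which uncompressed AdaGrad is analyzed in [19].

**Corollary 2.** *Let Assumptions 1–4 hold. Let $f$ be convex on $\mathbb R^d$ with a minimizer in $\mathcal X$ and minimum $f^*$. Suppose that, for some $L_j>0$ and all $x,y$,*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\sum_jL_j(y_j-x_j)^2 .$$

*Without knowledge of $\mathbf L=(L_j)$ or $\sigma$, the average iterate $\bar x$ of MS-AdaGrad satisfies*

$$\mathbb Ef(\bar x)-f^*=\tilde O\Big(\frac{D\|\sigma\|_1}{\sqrt{nT}}+\frac{D^2(\|\mathbf L\|_1+\|\mathbf L\|_{1/2}/k)+D\varepsilon}{T}\Big).$$

*Proof.* Let $E=\mathbb E\sum_t(f(x_t)-f^*)$. By convexity and unbiasedness, $E\le\mathbb E\,\mathrm{Reg}$. Form $s$ from the sequence $\nabla_t$, and put $N^2=\sum_js_j^2/L_j$. Smoothness gives $N^2\le2\sum_t(f(x_t)-f^*)$.

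Hölder's inequality gives $\|s\|_1^2\le\|\mathbf L\|_1N^2$ and $\|s\|_{2/3}^2\le\|\mathbf L\|_{1/2}N^2$. Put $\bar L=\|\mathbf L\|_1+\|\mathbf L\|_{1/2}/k$. By (14), Corollary 1 and Jensen's inequality,

$$E\le\kappa D\big(\sqrt{2\bar LE}+\|\sigma\|_1\sqrt{T/n}+\varepsilon\big).$$

Solve for $E$ and divide by $T$. ∎

For nonconvex objectives we use the online-to-nonconvex conversion of [20].

**Corollary 3.** *Let Assumptions 1–4 hold, and let $f(y_1)-\inf f\le\Delta$ at the initial point $y_1$. Suppose that for all $x,y\in\mathbb R^d$,*

$$\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty,\qquad\|\nabla f(x)\|_{2/3}\le\sqrt{d_0}\,\|\nabla f(x)\|_1+G_0 .$$

*Put $\nu=\|\sigma\|_1/\sqrt n+G_0/\sqrt k+\varepsilon$. With restarts tuned to these parameters, $T$ iterations of MS-AdaGrad produce a point $y$ with*

$$\mathbb E\|\nabla f(y)\|_1=\tilde O\Big(\Big(\frac{L\Delta\nu^2}T\Big)^{1/4}+\Big(\frac{L\Delta(1+d_0/k)}T\Big)^{1/2}\Big).$$

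*Proof.* Let $H$ be the least power of two that is at least both $8\kappa^2(1+d_0/k)$ and $\nu\sqrt{T/(L\Delta)}$. If $H>T$, return $y_1$. This suffices because $\|\nabla f(y_1)\|_1\le\sqrt{2L\Delta}$.

Otherwise, restart MS-AdaGrad every $H$ iterations with $D=\sqrt{\Delta/(LHT)}$. Query the gradients at $y_t$ and set $y_{t+1}=y_t+x_t$.

Condition on the start of an epoch, and let $w$ be the gradient there. Throughout the epoch, $\|\nabla_t-w\|_1\le LDH$. Apply (14), (6), and Corollary 1 for the constant sequence $w$. The choice of $H$ gives

$$\mathbb E\,\mathrm{Reg}\le\tfrac12DH\|w\|_1+\kappa D\big(\nu\sqrt H+LDH^2\big).$$

Use the comparator $-D\,\mathrm{sign}(w)$ and smoothness. The expected change of $f$ over the epoch is at most $\mathbb E\,\mathrm{Reg}-DH\|w\|_1+2LD^2H^2$. Sum over the epochs, and let $y$ be the start of a uniformly random epoch. Then

$$\mathbb E\|\nabla f(y)\|_1\le\frac{2\Delta}{DT}+\frac{2\kappa\nu}{\sqrt H}+2(\kappa+2)LDH .$$

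Substituting $D$ and $H$ proves the claim. ∎

**Remark 2.** The choice $(d_0,G_0)=(d,0)$ is always valid. The squared bound then has linear speedup and a lower-order term linear in $d/k$, as is known for SGD-type methods [10]. The corresponding term in [1] is quadratic. If $|\nabla_jf|\le G_j$ for all $j$, the choice $(0,\|(G_j)_j\|_{2/3})$ removes all explicit polynomial dependence on $d$.

### E. Discussion on the Compression Rate

Consider a stationary pattern $a_{t,j}=a_j$ with $T\ge d$. By Corollary 1, the bandwidth that is necessary and sufficient to retain the guarantee of uncompressed AdaGrad is, up to logarithmic factors,

$$B^*=\|a\|_{2/3}^2\,/\,\|a\|_1^2 .$$

Table II evaluates this for power laws.

**Table II. The pattern $a_j=j^{-\alpha}$, up to logarithmic factors**

| Decay | Uncompressed regret | Optimal regret with $B\le d$ bits | $B^*$ |
|---|---|---|---|
| $0\le\alpha\le1$ | $Dd^{1-\alpha}\sqrt T$ | $Dd^{3/2-\alpha}\sqrt{T/B}$ | $d$ |
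| $1<\alpha<3/2$ | $D\sqrt T$ | $D\sqrt T\,(1+d^{3/2-\alpha}/\sqrt B)$ | $d^{3-2\alpha}$ |
| $\alpha\ge3/2$ | $D\sqrt T$ | $D\sqrt T$ | $1$ |

AdaGrad becomes dimension-free at $\alpha=1$, but polylogarithmic communication suffices only from $\alpha=3/2$. In the last row, the general bound of [5] evaluates to $O(Dd\sqrt{T/k})$, while MS-AdaGrad achieves $\tilde O(D\sqrt T)$.

Non-stationary inputs can be much easier than their vector $s$ suggests. If every aggregated gradient has at most $B$ nonzero entries, then $\Psi_B(|g|)=\|s\|_1$. MS-AdaGrad then matches (2) up to logarithms, even if the support keeps moving and all local gradients are dense.

## V. Conclusion

We showed that the scheduling value $\Psi_B$ determines the price of limited communication for every pattern of gradient magnitudes. A single algorithm, built from preconditioned sketches on all time scales, attains this value up to polylogarithmic factors.

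The characterization concerns box domains and adversaries that see the current iterate. We do not claim it for randomized protocols against oblivious adversaries, and Corollaries 2 and 3 are upper bounds only. The algorithm uses AdaGrad's accumulator rather than Adam's moving averages, and it stores $O(d\log T)$ numbers per worker in addition to its sketches. The powers of $\Lambda$ are not optimized, and we report no experiments.
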